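\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\pbin}{p_{\mathrm{bin}}}
\newcommand{\ep}{\varepsilon}

\title{Exact Block Decoding of Language Model Watermarks\\ by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark built from an error correcting code can be read back when the generated bits stay close to the embedded codeword. Chao, Sun, Dobriban and Hassani bound the probability of this event in terms of the entropy of the language model, using a martingale and the Azuma--Hoeffding inequality. We give a short counting proof that needs neither. It rests on Pascal's rule and Markov's inequality, and it improves their exponent by replacing the block length with the distance of the code. Like the original proof, ours takes each codeword bit to be fair given the past. A three-bit example shows that the statement can fail without this convention, and we give two versions that hold for a fixed codeword.
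\end{abstract}

\section{Introduction}

Watermarks let the provider of a language model recognize its output, by correlating the sampled text with a secret key \citep[see e.g.,][]{kirchenbauer,cgz}. In the schemes of \citet{cg} and \citet{chao}, the sampler steers a block of $n$ bits towards a codeword. Mismatches arise where the model has a preference of its own, and the message survives if their number is at most the decoding radius $t$.

The main theorem of \citet[Theorem~4.4]{chao} quantifies this for their robust binary code watermark. Suppose the model has average entropy $h$, and its total bias over the block is at most $a=\kappa n\sqrt{1-h^2}/2\le t+1$, except with probability $\ep_n$. The theorem states that decoding then fails with probability at most $\exp[-(t+1-a)^2/n]+\ep_n$.

The difficulty is that the mismatches are dependent, since each generated bit changes the model's later predictions. \citet{chao} center the mismatch count, check that it is a martingale, and invoke the Azuma--Hoeffding inequality \citep{hoeffding,azuma}. That inequality rests in turn on Hoeffding's lemma, an iterated bound on a moment generating function, and an optimization over its parameter. We instead count the sets of $m$ mismatches, as \citet{sss} do for variables with limited independence. Appendix~\ref{app:related} gives further credits and comparisons.

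\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An Elementary Proof.} The decoding theorem follows from one short induction and one use of Markov's inequality (Appendices~\ref{app:count} and~\ref{app:decode}). No concentration inequality and no lemma of \citet{chao} is used. We also prove their companion bound on the mean number of mismatches.
\item \textbf{A Stronger Bound.} The same argument puts $2t+1\le n$ in the denominator of the exponent, in place of $n$.
\item \textbf{Fixed Codewords.} If both the codeword and the binary model are held fixed, the printed statement is false. It holds with $2a$ in place of $a$. For blocks of one token, it also holds unchanged on average over a random labeling of the vocabulary.
\end{enumerate}

\noindent\textbf{Notation.} We write $d_H$ for Hamming distance, $\oplus$ for bitwise addition modulo two, and $B_{<i}$ for $(B_1,\ldots,B_{i-1})$. The binary entropy is $H(q)=-q\log_2q-(1-q)\log_2(1-q)$. We set $0\log_2 0=0$ and $0^0=1$.

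\section{Background}

\subsection{Error Correcting Codes}

For $k\ge1$, an $[n,k,2t+1]$-code is an injection $\mC:\{0,1\}^k\to\{0,1\}^n$ such that the Hamming balls of radius $t$ around its codewords are disjoint. The decoder $\mC^{-1}$ sends each ball to the message of its center, and is arbitrary elsewhere. So a string within distance $t$ of a codeword decodes correctly. Two distinct codewords differ in at least $2t+1$ places, and hence $2t+1\le n$.

\subsection{Sampling Correlated Bits}

Fix the text preceding the block. A binary language model assigns to each prefix $b$ the probability $\pbin(b)$ that the next bit is one. A model over a vocabulary $\mathcal V$ gives rise to a binary model through an injective \emph{converter} $\Gamma:\mathcal V\to\{0,1\}^\ell$, which spells each token in bits.

Let $Y$ be the codeword, and let $U_1,\ldots,U_n$ be fresh independent $\mathrm{Unif}[0,1]$ variables. The channel of \citet{cg}, as used in Algorithm~4 of \citet{chao}, generates
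\begin{equation}\label{eq:channel}
Q_i=\pbin(B_{<i}),\qquad V_i=(1-Y_i+U_i)/2,\qquad B_i=\one\{V_i\le Q_i\}.
\end{equation}
The number of mismatches, the bias at step $i$, the total bias and the average entropy are
\[
N=d_H(B,Y),\qquad D_i=|1/2-Q_i|,\qquad \Delta=\sum_{i=1}^nD_i,\qquad h=\frac1n\sum_{i=1}^n\EE{H(Q_i)}.
\]

\noindent\textbf{Fair codeword bits.} \citet[Eq.~(1)]{chao} define the channel with $Y_i\sim\mathrm{Bern}(1/2)$, and the proofs of both their theorems use this conditionally on the past. We adopt the same convention:
\begin{equation}\label{eq:fair}
\PP{Y_i=1\mid Y_{<i},B_{<i}}=1/2\qquad\text{for all }i.
\end{equation}
Any code satisfies \eqref{eq:fair} once a uniform secret offset, independent of the message, is added to all its codewords. This leaves its parameters unchanged. Proposition~\ref{prop:fixed} treats codes with no offset.

Almost surely $Y_i=\one\{V_i\le1/2\}$, so a mismatch occurs exactly when $V_i$ falls between $1/2$ and $Q_i$. Under \eqref{eq:fair}, $V_i$ is uniform on $[0,1]$ given the past. Therefore
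\begin{equation}\label{eq:mismatch}
\PP{B_i\ne Y_i\mid Y_{<i},B_{<i}}=D_i.
\end{equation}

\section{Theoretical Results}

This section states the results, and Appendix~\ref{app:proofs} proves them. We begin by counting sets of errors in a general adaptive experiment.

\begin{lemma}[Counting sets of errors]\label{lem:count}
Consider an experiment with $n\ge0$ rounds. Each round has finitely many outcomes, some of which are called errors. Given the earlier outcomes, round $i$ is an error with probability at most $D_i$, where $D_i\ge0$ is a function of those outcomes. Let $N$ be the number of errors and $\Delta=\sum_iD_i$. Then for every integer $m\ge0$ and real $a\ge0$,
\[
\EE{\binom Nm\one\{\Delta\le a\}}\le\frac{a^m}{m!}.
\]
\end{lemma}

By \eqref{eq:mismatch}, the lemma applies to the channel, with $(Y_i,B_i)$ as the outcome of round $i$. The next result is Theorem~4.3 of \citet{chao}. It indicates the natural size of $a$, but is not needed to prove the decoding theorem.

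\begin{theorem}[Mean number of mismatches]\label{thm:mean}
Under \eqref{eq:fair}, we have $\EE{N}=\EE{\Delta}$ and
\[
(1-h)/2\le\EE{N/n}\le\sqrt{1-h^2}/2.
\]
\end{theorem}

Thus the total bias has mean at most $n\sqrt{1-h^2}/2$. The main theorem assumes that it rarely exceeds a multiple of this value.

\begin{theorem}[Exact block decoding]\label{thm:decode}
Let $Y$ be a codeword of a possibly random $[n,k,2t+1]$-code $\mC$, and assume \eqref{eq:fair}. Let $0\le a\le t+1$, and suppose that $\PP{\Delta\le a}\ge1-\ep_n$. Then
\begin{equation}\label{eq:main}
\PP{\mC^{-1}(B)=\mC^{-1}(Y)}\ge1-\exp\left[-\frac{(t+1-a)^2}{2t+1}\right]-\ep_n.
\end{equation}
In particular, if these conditions hold for $a=\kappa n\sqrt{1-h^2}/2$, then
\begin{equation}\label{eq:original}
\PP{\mC^{-1}(B)=\mC^{-1}(Y)}\ge1-\exp\left[-\left(t+1-\kappa n\sqrt{1-h^2}/2\right)^2\big/n\right]-\ep_n.
\end{equation}
\end{theorem}

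Inequality \eqref{eq:original} is Theorem~4.4 of \citet{chao}, with the same constants and over its whole range of parameters.\footnote{Their statement introduces $\kappa>1$ under the name $C$, and writes $Y$ in the conditioning that defines $q_i$. As in their algorithm and their proof, we take $q_i$ to be the model probability $\pbin(B_{<i})$.} The exponent in \eqref{eq:main} is larger in magnitude by the factor $n/(2t+1)$.

\medskip\noindent\textbf{Fairness cannot simply be dropped.} Take the repetition code $\{000,111\}$, so that $n=3$ and $t=1$. Let the model output $011$ or $100$ with equal probability. Then $Q_1=1/2$, which forces $B_1=Y_1$ almost surely, and the other two bits are both mismatches. Decoding therefore fails almost surely for either codeword, and hence also for a uniform message.

On the other hand, $\Delta=1$ and $h=1/3$. The choice $\kappa=3/\sqrt8>1$ gives $a=3/2$, so $\Delta\le a\le t+1$. With $\ep_n=1/100$, the right side of \eqref{eq:original} is $1-e^{-1/12}-1/100>0$. So \eqref{eq:original} does not hold for an arbitrary fixed code and binary model. The following versions do not require \eqref{eq:fair}.

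\begin{proposition}[Fixed codewords]\label{prop:fixed}
Let $Y$ be any fixed codeword of a fixed $[n,k,2t+1]$-code.
\begin{enumerate}
\item[(i)] For any binary model, if $0\le 2a\le t+1$ and $\PP{\Delta\le a}\ge1-\ep_n$, then \eqref{eq:main} holds with $2a$ in place of $a$.
\item[(ii)] Suppose that the block consists of the first $n\le\ell$ bits of the next token, and that $\Gamma$ is a uniformly random injection. Then the conclusions of Theorems~\ref{thm:mean} and~\ref{thm:decode} hold under their remaining hypotheses, with all probabilities and expectations also taken over $\Gamma$.
\end{enumerate}
\end{proposition}

The example above, with $a=1$, shows that the factor two in (i) cannot be lowered for general $a$. Part (ii) is modeled on the experiments of \citet{chao}, which use one token per block and a random converter.

\section{Discussion}

The decoding guarantee comes down to one fact: a total bias of $a$ pays for at most $a^m/m!$ sets of $m$ mismatches on average, however adaptively the model spends it. Entropy enters only through the choice of $a$. Like the original theorem, our results concern a single block. When the key and converter are reused along a text, later contexts depend on them, so neither \eqref{eq:fair} nor the setting of Proposition~\ref{prop:fixed}(ii) is automatic. Part (i) still applies to each block, conditionally on the key, the converter and the preceding text.

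\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{Tohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Bladt and Lemvig(2026)]{bl}
M.~Bladt and R.~F. Lemvig. Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694, 2026.

\bibitem[Chao et~al.(2024)]{chao}
P.~Chao, Y.~Sun, E.~Dobriban, and H.~Hassani. Watermarking language models with error correcting codes. arXiv:2406.10281, 2024.

\bibitem[Christ and Gunn(2024)]{cg}
M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. arXiv:2402.09370, 2024.

\bibitem[Christ et~al.(2023)]{cgz}
M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. arXiv:2306.09194, 2023.

\bibitem[Freedman(1973)]{freedman}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.

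\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer}
J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein. A watermark for large language models. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Kuszmaul and Qi(2021)]{kq}
W.~Kuszmaul and Q.~Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077, 2021.

\bibitem[Lin(1991)]{lin}
J.~Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Transactions on Information Theory}, 37(1):145--151, 1991.

\bibitem[Plotkin(1960)]{plotkin}
M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Transactions on Information Theory}, 6(4):445--450, 1960.

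\bibitem[Schmidt et~al.(1995)]{sss}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM Journal on Discrete Mathematics}, 8(2):223--250, 1995.

\bibitem[Storopoli(2026)]{storopoli}
J.~Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.

\bibitem[Tops{\o}e(2001)]{topsoe}
F.~Tops{\o}e. Bounds for entropy and divergence for distributions over a two-element set. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 2(2), Article 25, 2001.

\end{thebibliography}

\appendix

\section{Further Related Work}\label{app:related}

In this appendix, $s=t+1$ and $x=s-a$.

\paragraph{The martingale proof.}
As printed, the argument of \citet{chao} applies the Azuma--Hoeffding inequality at a random threshold, after conditioning on the entire block. Also, its bound of one on the absolute increments gives the denominator $2n$ instead of $n$. Both points can be repaired: restrict to $\{\Delta\le a\}$ first, and use that each increment lies in an interval of length one given the past. This yields $\exp(-2x^2/n)$. That bound beats our $\exp(-x^2/(2t+1))$ only when $2t+1>n/2$, in which case the code has at most $n+1$ codewords \citep{plotkin}.

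\paragraph{Tails of adaptive sums.}
\citet{freedman} proves $\PP{N\ge s,\Delta\le a}\le e^{s-a}(a/s)^s$ by exponential moments. This is at most $\exp(-x^2/(2t+2))$, which gives \eqref{eq:original} when $n\ge2t+2$. So tail bounds free of $n$ are classical, and \citet{storopoli} determines the optimal ones. Our contribution is a direct elementary route to the decoding theorem, which covers $n=2t+1$ without a separate case.

\paragraph{Counting arguments.}
Applying Markov's inequality to $\binom Nm$ is the method of \citet{sss}. Removing the first round and charging it to the budget $a$ is the induction that \citet[Lemma~12]{kq} use for moment generating functions. Lemma~\ref{lem:count} combines these two ideas, and we claim no priority for the inequality itself. For a related moment bound in continuous time, see \citet[Lemma~D.1]{bl}.

\paragraph{Entropy bounds and offsets.}
The inequality $H(q)\le2\sqrt{q(1-q)}$ appears in \citet{lin}, and \citet{topsoe} gives sharper bounds. \citet{chao} quote it without proof, and we include one for completeness. Shifting a code by a random offset is a standard device. \citet{cg} use it in watermarking, to keep the errors from depending on the key.

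\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
We induct on $n$, for all $m$ and $a$ at once. The claim is clear if $m=0$ or $n=0$. Otherwise $\delta=D_1$ is a constant. We may assume $\delta\le a$, as the left side is zero if not.

Let $R$ indicate an error in the first round, and let $N'=N-R$. By Pascal's rule,
\[
\binom Nm=\binom{N'}m+R\binom{N'}{m-1}.
\]
Condition on the first outcome, and apply the induction hypothesis to the remaining rounds with $a-\delta$ in place of $a$. Since $\EE{R}\le\delta$, we get
\[
\EE{\binom Nm\one\{\Delta\le a\}}\le\frac{(a-\delta)^m+m\delta(a-\delta)^{m-1}}{m!}\le\frac{a^m}{m!}.
\]
The last step holds because the numerator consists of two terms of the binomial expansion of $((a-\delta)+\delta)^m$, all of whose terms are nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

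\begin{proof}
Taking expectations in \eqref{eq:mismatch} and summing gives $\EE{N}=\EE{\Delta}$. We claim that for every $q\in[0,1]$, the point $(|1-2q|,H(q))$ lies in the closed convex set
\[
K=\{(u,v):u+v\ge1,\ u^2+v^2\le1\}.
\]
Given the claim, set $q=Q_i$, average over $i$ and take expectations. This gives $(2\EE{\Delta/n},h)\in K$, which implies both bounds.

By symmetry, it suffices to prove the claim for $q\le1/2$, where it reads $2q\le H(q)\le2\sqrt{q(1-q)}$. All three functions agree at $0$ and at $1/2$, so the first inequality follows from the concavity of $H$. For the second, let $f(q)=2\sqrt{q(1-q)}-H(q)$, and write $(1-q)/q=e^{2\theta}$ with $\theta>0$. Then
\[
f'(q)=\frac{1-2q}{\sqrt{q(1-q)}}-\log_2\frac{1-q}{q}=2\theta\left(\frac{\sinh\theta}{\theta}-\frac1{\ln2}\right).
\]
As $q$ goes from $0$ to $1/2$, the ratio $\sinh\theta/\theta=\sum_{j\ge0}\theta^{2j}/(2j+1)!$ decreases from $\infty$ to $1$. So $f$ first rises and then falls. It vanishes at both ends, and hence $f\ge0$.
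\end{proof}

\subsection{Proof of Theorem~\ref{thm:decode}}\label{app:decode}

\begin{proof}
Put $s=t+1$, $x=s-a$ and $m=\lceil x\rceil\le s$. By Markov's inequality, Lemma~\ref{lem:count} and $1-u\le e^{-u}$,
\[
\PP{N\ge s,\ \Delta\le a}\le\frac{a^m/m!}{\binom sm}=\prod_{j=0}^{m-1}\left(1-\frac{x-j}{s-j}\right)\le\exp\left[-\frac1s\sum_{j=0}^{m-1}(x-j)\right].
\]
Twice the last sum is $x(x+1)+(m-x)(x+1-m)\ge x(x+1)$. Also $(x+1)/(2s)\ge x/(2s-1)$, because $x\le s\le2s-1$. Hence
\begin{equation}\label{eq:tail}
\PP{N\ge t+1,\ \Delta\le a}\le\exp\left[-\frac{(t+1-a)^2}{2t+1}\right].
\end{equation}
Decoding can fail only if $N\ge t+1$, and $\PP{\Delta>a}\le\ep_n$. This proves \eqref{eq:main}, and \eqref{eq:original} follows from $2t+1\le n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
(i) Given the past, $V_i$ is uniform on an interval of length $1/2$. It therefore falls between $1/2$ and $Q_i$ with probability at most $2D_i$. Repeat the proof of Theorem~\ref{thm:decode} with $2D_i$ and $2a$ in place of $D_i$ and $a$.

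(ii) We may write $\Gamma(\cdot)=\Gamma'(\cdot)\oplus S$, where $\Gamma'$ is a uniform injection and $S$ is an independent uniform string in $\{0,1\}^\ell$. For $i\le n$, define
\[
(Y_i',U_i',Q_i',B_i')=\begin{cases}(Y_i,\,U_i,\,Q_i,\,B_i)&\text{if }S_i=0,\\(1-Y_i,\,1-U_i,\,1-Q_i,\,1-B_i)&\text{if }S_i=1.\end{cases}
\]
Then $Q_i'$ is the probability of a one after the prefix $B'_{<i}$ in the binary model induced by $\Gamma'$. When $S_i=1$, the substitution turns $V_i$ into $1-V_i$. So the primed variables obey \eqref{eq:channel} almost surely.

Given $\Gamma'$, the string $Y'$ is uniform, and the $U_i'$ are independent uniform variables that are independent of $Y'$. Hence the primed variables also obey \eqref{eq:fair}. The substitution leaves $N$ and $\Delta$ unchanged. Therefore $\EE{N}=\EE{\Delta}$ and \eqref{eq:tail} hold conditionally on $\Gamma'$, and so also unconditionally. The remaining steps in the proofs of the two theorems do not use \eqref{eq:fair}.
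\end{proof}

\end{document}
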